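\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tracking Speculative Decoding: Lossless Joint Verification\\
within a Tight Logarithmic Factor of the Full-Information Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Speculative Decoding (HSD) is lossless and accepts, in expectation, at least as many tokens per round as tokenwise verification. This does not control the cost of a whole generation when the drafter depends on where a round starts, as in Medusa and EAGLE-3. With draft length $\gamma$, we show that HSD can then need $\Omega(\gamma)$ times as many target calls as tokenwise verification. We introduce \emph{Tracking Speculative Decoding (TSD)}, a lossless extension of HSD that reads probabilities only along its drafts. With $K$ drafts per call, its expected number of calls is at most $(\ln\gamma+\ln(3+\ln\gamma))/H_K+8$ times that of every lossless $K$-draft decoder for the same drafter, including decoders that know the full joint distributions. Here $H_K$ is the harmonic number. No decoder with on-path information can guarantee a factor below $\ln(\gamma/3)/H_K$, so the leading constant is optimal for every $K$. The guarantee extends to pools of drafters with unrestricted switching. A guarded single-draft variant keeps an $O(\log\gamma)$ factor and is within $1+\delta$ of HSD on every instance, for any fixed $\delta>0$.
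\end{abstract}

\section{Introduction}

The latency of a large language model is largely set by the number of forward passes it must run in sequence. Speculative decoding \citep{leviathan,chen} lowers this number and leaves the output distribution unchanged. A cheap drafter proposes $\gamma$ tokens, the target model scores them in one call, and a verifier decides how many to keep.

Joint verification improves the last step. \citet{hsd} propose Hierarchical Speculative Decoding (HSD). Their main guarantee is that it is lossless and that the accepted length $\tau$ of a round satisfies
\begin{equation}\label{eq:source}
\E[\tau]_{\rm HSD}\ge\E[\tau]_{\rm block}\ge\E[\tau]_{\rm token}.
\end{equation}
In the standard single-draft loop, no verifier does better in one round, even with access to the full joint distributions \citep{bv,gbv}. Latency, however, depends on all rounds together. Medusa, EAGLE-3 and DFlash \citep{medusa,eagle3,dflash} build their proposals from target features at the start of the round, so the place where one round ends determines the draft distribution of the next. A system with several drafters must also decide which one to use in each round. Inequality~\eqref{eq:source} covers neither effect, and in both settings a decoder can gain from knowing the joint distributions.

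We determine how large this gain can be. Our method, Tracking Speculative Decoding (TSD), verifies drafts jointly against a mixture of the available proposal distributions, and reweights the mixture when a round ends. Its analysis rests on one observation: a rejection raises the weight of every proposal distribution that explains the text about as well as the target does. Consequently, any draft that a competitor could submit covers few rounds of TSD on average.

\medskip\noindent\textbf{We make three contributions.}
\begin{itemize}
\item We extend the per-round comparison~\eqref{eq:source} to an end-to-end comparison with all lossless decoders. Given $d$ proposal distributions, which we call lanes, and $K$ drafts per call, TSD is lossless and within a factor
\[
\frac{\ln d+\ln(3+\ln d)}{H_K}+8,\qquad H_K=\sum_{i=1}^K\frac1i,
\]
of the full-information optimum, for every target and output length (Theorem~\ref{thm:main}). One drafter of the EAGLE type has $d=\gamma$.
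\item The leading term $\ln\gamma/H_K$ is optimal (Theorem~\ref{thm:lower}). By contrast, every verifier used in the conventional loop, HSD included, has worst-case factor at least $\gamma/8$ (Theorem~\ref{thm:conventional}).
\item For any fixed $\delta>0$, a guarded version of TSD uses at most $1+\delta$ times the expected calls of HSD on every instance, and $O(\log\gamma/\gamma)$ times as many on some (Theorems~\ref{thm:conventional} and~\ref{thm:guard}).
\end{itemize}
With one autoregressive drafter and one draft, TSD is HSD. The improvement concerns start-dependent drafters and pools of drafters.

\section{Related Work}

We group earlier work by the phase of decoding that it addresses, and then credit the tools we borrow.

\textbf{Drafting Phase.}
\emph{(1)~Start-dependent drafters.} \citet{edr} show that training a drafter for the longest acceptance in each round need not minimize the number of rounds. They optimize the drafter, whereas we fix it and optimize the decoder. \citet{reuse} compare whole runs for verifiers that are exact conditionally on the draft tree. Their comparison decoder reuses the part of an earlier tree that extends the emitted text, which is close to our use of earlier anchors.
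\emph{(2)~Drafter selection.} BanditSpec and MetaSD \citep{banditspec,metasd} treat selection as a bandit problem. HedgeSpec \citep{hedgespec}, the closest method to ours, evaluates all drafters on the verified text and has low regret in acceptance against the best fixed drafter. \citet{onlinespec} give dynamic regret bounds for drafters updated online, and \citet{multifuture} train mixture drafters. Our benchmark may change drafters at every call and use any verifier, and our bound has no additive regret term.

\textbf{Verification Phase.}
Block verification is due to \citet{bv}, whose optimality theorem concerns the standard loop with one autoregressive drafter. \citet{gbv} show that off-path probabilities do not improve a single-draft round, and give a linear program for one multi-draft round. Other joint verifiers for several drafts include Traversal Verification, UniVer and SpecTr-GBV \citep{traversal,univer,spectrgbv}. These optimize acceptance within a round. Our rule for choosing among drafts is in the spirit of sampling by exponential races \citep{sfrl,races}.

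\textbf{Online Algorithms.}
Our weight update is the fixed-share rule of \citet{hw}, which \citet{bb} connected to competitive analysis. The charging argument is a form of weak duality for covering problems \citep{bn}. The lower bounds adapt the harmonic bound for uniform task systems \citep{bls} and the mistake trees of \citet{littlestone}. The two guarantees of the guarded variant follow the pattern of algorithms with predictions \citep{lv}.

\section{Revisiting Hierarchical Speculative Decoding}
\label{sec:revisit}

Let $\V$ be a finite vocabulary. We write $x\preceq z$ if the string $x$ is a prefix of $z$, and $x\prec z$ if it is a proper prefix. The prompt is suppressed, and $\varnothing$ is the empty string. A next-token distribution such as $p(\cdot\mid x)$ is called a \emph{row}. For $x\preceq z$, $p(z\mid x)$ is the probability that the target $p$ continues $x$ to $z$, and $p(z)=p(z\mid\varnothing)$. We put $[u]_+=\max\{u,0\}$.

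\paragraph{Capped ratio.}
Let $z_0=\varnothing,z_1,\dots,z_\gamma$ be the prefixes of a draft from $q$, and let $r_t=p(z_t)/q(z_t)$. The capped ratio of \citet{hsd} is $r^*_t=r_t/\max_{0\le i<t}r_i$. Put $w_t=r_t/\max_{0\le i\le t}r_i$. For $z_{t+1}=z_ta$ we have
\[
r^*_{t+1}=w_t\,\frac{p(a\mid z_t)}{q(a\mid z_t)},\qquad w_{t+1}=\min\{1,r^*_{t+1}\}.
\]

\paragraph{Acceptance and resampling.}
Let $D_t=\sum_a[w_tp(a\mid z_t)-q(a\mid z_t)]_+$. The two capped branch divergences of HSD at $z_t$ are $q(z_t)D_t$ and $q(z_t)(D_t+1-w_t)$. Its acceptance probabilities are therefore $h_\gamma=w_\gamma$ and $h_t=D_t/(D_t+1-w_t)$ for $t<\gamma$, and it resamples in proportion to the summands of $D_t$. These are the formulas of block verification \citep{bv}. Thus the first inequality in~\eqref{eq:source}, although stated to be strict for $\gamma>1$, is always an equality. We build on this common rule.

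\section{Theoretical Foundations of Tracking Speculative Decoding}

This section defines the competitors, describes a verification round by one random threshold, and gives a way to bound the cost of all competitors from below.

\subsection{Lanes and Lossless Decoders}

Generation stops at the first prefix outside a fixed, finite, nonempty, prefix-closed set $\T$. For example, $\T$ may consist of the strings below a length limit that contain no end-of-sequence token.

\begin{definition}\textbf{Lane.}
Lane $j\in\{1,\dots,d\}$ consists of rows $q_j(\cdot\mid x)$ and a nondecreasing integer-valued \emph{horizon} $e_j(t)\ge t$. A \emph{draft from $x$ on lane $j$} extends $x$ by sampling from these rows until its length is $e_j(|x|)$. It passes through $z\succeq x$ with probability
\[
Q_j(z\mid x)=q_j(z\mid x)\,\mathbf 1\{|z|\le e_j(|x|)\}.
\]
\end{definition}

An autoregressive drafter is one lane, with $e_j(t)=t+\gamma$. An \emph{anchored drafter} has separate rows $q^y(\cdot\mid x)$ for each anchor $y$, where $y\preceq x$ and $|x|<|y|+\gamma$. Rows for different anchors may be unrelated. This describes chains sampled from Medusa, EAGLE-3 or DFlash.

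We represent an anchored drafter by $\gamma$ lanes. Let $e_j(t)$ be the least integer greater than $t$ that is congruent to $j$ modulo $\gamma$. Let $q_j(\cdot\mid x)=q^y(\cdot\mid x)$, where $y$ is the prefix of $x$ of length $\max\{0,e_j(|x|)-\gamma\}$. The lane $j\equiv|x|$ gives the usual draft anchored at $x$. The other lanes continue from earlier anchors after reading the intervening tokens. A pool of drafters is the union of their lanes.

\begin{definition}\textbf{Lossless Decoder.}
A \emph{$K$-draft decoder} is a randomized procedure that makes a sequence of target calls. Before each call it chooses $K$ pairs $(y_k,j_k)$ such that all proper prefixes of each $y_k$ have already been scored. It then draws $K$ drafts. Given its history, the $k$th has the law of a draft from $y_k$ on lane $j_k$; the drafts may be dependent. The call \emph{scores} every string from $y_k$ to the end of draft $k$, inclusive.

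The decoder is \emph{lossless} if its output has the target law and all proper prefixes of its output have been scored. It is \emph{on-path} if it learns the rows of $p,q_1,\dots,q_d$ only at scored strings.
\end{definition}

The scoring requirement says that a token is emitted only after its target row has been computed. We write $N$ for the number of calls, and $\OPT_K$ for the infimum of $\E[N]$ over all lossless $K$-draft decoders on the given instance. These decoders may know every row of every model, keep arbitrary state, postpone their decisions and go back to earlier prefixes. An on-path decoder has \emph{competitive ratio} $c$ if on every instance it is lossless and $\E[N]\le c\cdot\OPT_K$.

\subsection{Joint Verification as a Threshold Rule}

Fix a prefix $x$ and a probability vector $\pi$ on the lanes. A \emph{mixture draft} from $x$ is a draft on a lane drawn from $\pi$. Define
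\begin{equation}\label{eq:mix}
Q(z)=\sum_j\pi_jQ_j(z\mid x),\quad
q(a\mid z)=\frac{Q(za)}{Q(z)},\quad
\ell(z)=\frac{Q(z)}{p(z\mid x)},\quad
\mu(z)=\min_{x\preceq z'\preceq z}\ell(z'),
\end{equation}
wherever the denominators are positive. A mixture draft that reaches $z$ continues with $a$ with probability $q(a\mid z)$, and ends with the remaining probability.

\begin{definition}\textbf{Exit.}
For $u\in[0,1]$, the \emph{$u$-exit} from $x$ of a text extending $x$ is its shortest prefix $z\succ x$ with $Q(z)<u\,p(z\mid x)$, if there is one.
\end{definition}

Algorithm~\ref{alg:tag} runs HSD against the mixture and attaches a number, the \emph{tag}, to the result. It uses $w(x)=1$ and
\begin{equation}\label{eq:h}
\begin{gathered}
w(za)=\min\Bigl\{1,\,w(z)\frac{p(a\mid z)}{q(a\mid z)}\Bigr\},\qquad
D(z)=\sum_a\bigl[w(z)p(a\mid z)-q(a\mid z)\bigr]_+,\\
h(z)=\frac{D(z)}{D(z)+1-w(z)},\qquad\text{where }0/0=1.
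\end{gathered}
\end{equation}
When every lane has ended at $z$, we have $q(\cdot\mid z)=0$. Then $h(z)=w(z)$, and the resampled token is the usual bonus token.

\begin{theorem}\label{thm:threshold}\textbf{Threshold Representation.}
Run Algorithm~\ref{alg:tag} independently on $K$ independent mixture drafts, and keep the output with the smallest tag. This output and its tag have the joint law of $(\text{the $U$-exit of }Y,\,U)$, where $Y$ is a target continuation of $x$ and $U$ is an independent minimum of $K$ independent uniform variables on $(0,1)$. (Proof in Appendix~\ref{app:threshold}.)
\end{theorem}

In particular, the accepted length satisfies
\begin{equation}\label{eq:tail}
\Pr(\tau\ge t)=\sum_{z\succeq x,\ |z|=|x|+t}p(z\mid x)\bigl[1-(1-\mu(z))^K\bigr].
\end{equation}
For one lane and $z$ within its horizon, $\mu(z)$ is at least the product of the token ratios $\min\{1,q/p\}$ from $x$ to $z$. So~\eqref{eq:tail} with $K=1$ recovers~\eqref{eq:source}.

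\subsection{A Lower Bound for All Decoders}

For nonnegative weights $\lambda$ on strings and a draft $Z$, let $\lambda[Z]$ be the total weight of the strings that $Z$ scores.

\begin{theorem}\label{thm:charge}\textbf{Charging Principle.}
Suppose that $\E\max_{k\le K}\lambda[Z_k]\le R$ for all fixed choices of $K$ starting prefixes and lanes, and all couplings of the resulting drafts $Z_1,\dots,Z_K$. Then
\[
\sum_{x\in\T}p(x)\lambda(x)\le R\cdot\OPT_K.
\]
(Proof in Appendix~\ref{app:charge}.)
\end{theorem}

We will let $\lambda(x)$ be the probability that our own decoder starts a round at $x$, given that the text passes through $x$. The left side is then exactly its expected cost. It remains to design a decoder that starts few rounds along a draft on any lane.

\begin{algorithm}[t]
\caption{Tagged verification}\label{alg:tag}
\begin{algorithmic}[1]
\REQUIRE Weights $\pi$; a scored mixture draft with prefixes $z_0=x,z_1,\dots,z_L$
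\FOR{$t=L,L-1,\dots,0$}
\STATE With probability $h(z_t)$, set $\tau=t$ and \textbf{break} \hfill\textit{\# $h(z_0)=1$}
\ENDFOR
\STATE Sample $a$ in proportion to $[w(z_\tau)p(a\mid z_\tau)-q(a\mid z_\tau)]_+$
\STATE Sample $U$ uniformly from $(\ell(z_\tau a),\,\mu(z_\tau)]$
\ENSURE The string $z_\tau a$ and the tag $U$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{TSD}\label{alg:tsd}
\begin{algorithmic}[1]
\REQUIRE Number of drafts $K$; sharing rate $\alpha\in(0,1)$
\STATE Set $x=\varnothing$ and $\pi=(1/d,\dots,1/d)$
\WHILE{$x\in\T$}
\STATE Draw $K$ independent mixture drafts from $x$ and score them in one call
\STATE Run Algorithm~\ref{alg:tag} on each; let $x'$ be the output with the smallest tag
\STATE Update $\pi$ by~\eqref{eq:update} and set $x=x'$
\ENDWHILE
\ENSURE The shortest prefix of $x$ outside $\T$
\end{algorithmic}
\end{algorithm}

\section{Tracking Speculative Decoding}

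We first give the basic algorithm, and then a variant that stays close to HSD on every instance.

\subsection{Tracking the Lanes}

After a round from $x$ to $x'$, Algorithm~\ref{alg:tsd} sets
\begin{equation}\label{eq:update}
\boxed{\ \pi_j'=(1-\alpha)\,\frac{\pi_jQ_j(x'\mid x)}{Q(x')}+\frac{\alpha}{d}\ }
\end{equation}
and resets to uniform weights if $Q(x')=0$. Every weight is always at least $\alpha/d$. The winning tag $U$ satisfies $Q(x')<U\,p(x'\mid x)$. Hence, whenever $Q_j(x'\mid x)>0$,
\begin{equation}\label{eq:growth}
\frac{\pi'_j}{\pi_j}>\frac{1-\alpha}{U}\cdot\frac{q_j(x'\mid x)}{p(x'\mid x)}.
\end{equation}
This inequality drives the analysis. The first factor has mean logarithm $H_K+\ln(1-\alpha)$. On text drawn from lane $j$, the product of the second factors over successive rounds is unlikely to be small. Since $\ln\pi_j$ can rise by at most $\ln(d/\alpha)$, roughly $\ln(d/\alpha)/H_K$ rounds at most fit inside a draft on that lane.

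\subsection{Guarded Tracking Speculative Decoding}
\label{sec:guard}

Fix a baseline that runs HSD on a prescribed lane $j(x)$ whenever it starts a round at $x$. For an anchored drafter, the usual choice is $j(x)\equiv|x|$. Let $N_{\rm HSD}$ be its number of calls.

The guarded decoder uses $K=1$ and $\alpha=1/4$, and replays the baseline on its own committed text. The replay has \emph{shadow starts} $s_1=\varnothing,s_2,\dots$, where $s_{i+1}$ is the $\tilde U_i$-exit from $s_i$ for the single lane $j(s_i)$. The uniform variable $\tilde U_i$ is drawn when the text first extends beyond $s_i$. The replay uses only rows that are already known. Before a call at $x$, the decoder tosses a coin with heads probability $\varepsilon$.
\begin{enumerate}
\item \textbf{Tracking call} (heads). Run one round of TSD. Only these calls update $\pi$.
\item \textbf{Shadow call} (tails, $x=s_i$). Run Algorithm~\ref{alg:tag} on the single lane $j(s_i)$ and use its tag as $\tilde U_i$. The call ends at $s_{i+1}$.
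\item \textbf{Return call} (tails, $s_i\prec x\prec s_{i+1}$). Run Algorithm~\ref{alg:tag} from $x$ on the single lane $j(s_i)$. If the output extends beyond $s_{i+1}$, cut it back to $s_{i+1}$.
\end{enumerate}

\subsection{Computational Efficiency}

Suppose that drafts have at most $\gamma$ tokens. A round of TSD makes one target call and evaluates each lane along the $K$ drafts. This takes at most $dK\gamma$ drafter rows and $O(dK\gamma|\V|)$ arithmetic operations, with no sum over sequences. Our guarantees count target calls only. The additional drafter evaluations have a cost, and we make no claim about wall-clock time.

\subsection{Illustrative Example}

Let $\V=\{A,B\}$ and $\gamma=2$. Take context-independent rows $p=q_2=(1/3,2/3)$ and $q_1=(2/3,1/3)$, with $\pi=(1/2,1/2)$. Then $Q(B)=1/2$, $Q(BA)=2/9$ and $Q(BB)=5/18$. For the draft $BA$ we get $h(BA)=3/4$ and $h(B)=1$. If the last token is rejected, the output is $BB$, and the tag is uniform on $(5/8,3/4]$. Before sharing, the weight of the accurate lane rises from $1/2$ to $4/5$. The factor $8/5$ exceeds $1/U$, in agreement with~\eqref{eq:growth}.

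\section{Efficiency Guarantees}

Table~\ref{tab:main} summarizes the results for one anchored drafter.

\begin{table}[h]
\centering
\caption{Competitive ratio with draft length $\gamma\ge3$ and $K$ drafts per call.}
\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Decoder & Ratio & Reference\\
\midrule
Any verifier in the conventional loop & $\ge\gamma/8$ & Theorem~\ref{thm:conventional}\\
Any on-path decoder & $\ge\ln(\gamma/3)/H_K$ & Theorem~\ref{thm:lower}\\
\textbf{TSD} & $\le(\ln\gamma+\ln(3+\ln\gamma))/H_K+8$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Main result.} The competitor may use a different number of drafts from TSD.

\begin{theorem}\label{thm:main}\textbf{Losslessness and Competitive Ratio.}
TSD is on-path and lossless. Suppose that $\beta=\ln\frac1{1-\alpha}<H_K$. For every target, every $d$ lanes, every $\T$ and every $K'\ge1$,
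\begin{equation}\label{eq:main}
\E[N_{\rm TSD}]\le\frac{\ln(d/\alpha)+H_K+1+\ln K'}{H_K-\beta}\;\OPT_{K'}.
\end{equation}
For $\alpha=1/(3+\ln d)$ and $K'=K$, the factor is at most $(\ln d+\ln(3+\ln d))/H_K+8$. (Proof in Appendices~\ref{app:lossless} and~\ref{app:calls}.)
\end{theorem}

For instance, an anchored drafter with $\gamma=16$, $K=K'=8$ and $\alpha=1/5$ has a factor below $4.1$. Taking $K\ge d^{\,c}$ for any fixed $c>0$ makes the ratio a constant.

\medskip\noindent\textbf{Optimality.} Together with Theorem~\ref{thm:main}, the next result shows that for every fixed $K$ the best competitive ratio for anchored drafters is $(1+o(1))\ln\gamma/H_K$ as $\gamma\to\infty$. The same then holds for $d$ general lanes, with $d$ in place of $\gamma$.

\begin{theorem}\label{thm:lower}\textbf{The Price of On-Path Information.}
Consider one anchored drafter of length $\gamma\ge3$.
\begin{itemize}
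\item[(a)] Every on-path $K$-draft decoder has competitive ratio at least $H_{\lfloor\gamma/3\rfloor}/H_K\ge\ln(\gamma/3)/H_K$.
\item[(b)] Suppose that a decoder knows the entire drafter and may score all prefixes of any $K$ strings in a call, but learns target rows only by scoring. Its ratio is still at least $\lfloor\log_2(\gamma/3)\rfloor/(2+\log_2K)$.
\end{itemize}
Both bounds hold even against $\OPT_1$. (Proof in Appendix~\ref{app:lower}.)
\end{theorem}

\noindent\textbf{Comparison with existing verifiers.} Call a decoder for an anchored drafter \emph{conventional} if all drafts in a call start at one prefix and are anchored there, and it learns the rows of an anchor only by making such a call. It learns target rows by scoring, and its verifier and memory are arbitrary. This is how tokenwise verification, HSD and their multi-draft extensions are normally run.

\begin{theorem}\label{thm:conventional}\textbf{Linear Loss of Conventional Decoding.}
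Let $\gamma\ge2$.
\begin{itemize}
\item[(a)] There are a target and an anchored drafter for which $\E[N_{\rm HSD}]\ge\gamma/4$, while tokenwise verification makes $2+o(1)$ calls in expectation as $\gamma\to\infty$.
\item[(b)] For every $K$, every conventional $K$-draft decoder has competitive ratio at least $\gamma/8$.
\end{itemize}
(Proof in Appendix~\ref{app:conventional}.)
\end{theorem}

\noindent\textbf{Instance-wise comparison with HSD.} Tracking can be slower than HSD when the newest anchor is always best. The guard limits this loss.

\begin{theorem}\label{thm:guard}\textbf{Guarded Tracking.}
Let $0<\delta\le1$, $k=\lceil\log_2(6/\delta)\rceil$ and $\varepsilon=\delta/(3k+3)$. The guarded decoder is on-path and lossless, and on every instance
\[
\E[N]\le\min\Bigl\{(1+\delta)\,\E[N_{\rm HSD}],\ \ \frac{\log_{3/2}(4d)+4}{\varepsilon}\,\OPT_1\Bigr\}.
\]
(Proof in Appendix~\ref{app:guard}.)
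\end{theorem}

On the instance of Theorem~\ref{thm:conventional}(a), with $\delta$ fixed, the guarded decoder makes $O(\log\gamma)$ expected calls where HSD makes at least $\gamma/4$.

\section{Conclusion}

TSD gives lossless joint verification a guarantee for the whole generation, against decoders with full knowledge of the joint distributions. For anchored drafters it lowers the worst-case factor from linear to logarithmic in the draft length, with the optimal leading constant. The upper and lower bounds differ by $(\ln\ln\gamma)/H_K+O(1)$, and we leave this second-order term open. Drafters that also depend on rejected tokens lie outside our model.

\appendix
\section*{Appendix}

\section{Theoretical Foundations}

\subsection{Threshold Representation}
\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\textbf{Step 1: acceptance.} This step is the argument of \citet{bv}, with rows that may sum to less than one. We claim that, given that the draft passes through $z$, the accepted string equals or extends $z$ with probability $w(z)$, and equals $z$ with probability $D(z)$.

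Use backward induction over the finite tree of strings with $Q(z)>0$. By the claim for the children of $z$, the accepted string strictly extends $z$ with probability
\[
\sum_{a:\,q(a\mid z)>0}q(a\mid z)w(za)=\sum_a\min\{q(a\mid z),\,w(z)p(a\mid z)\}=w(z)-D(z).
\]
This also holds at a leaf, where both sides vanish. The scan therefore reaches $z$ with probability $1-w(z)+D(z)$, and stops there with probability $(1-w(z)+D(z))h(z)=D(z)$. This proves the claim. In particular $D(z_\tau)>0$ almost surely, so resampling is well defined.

\textbf{Step 2: one draft.} If $Q(z)>0$ and $p(z\mid x)>0$, then $Q(z)w(z)=p(z\mid x)\mu(z)$. Indeed, both sides equal $1$ at $x$, and both satisfy the recursion $f(za)=\min\{Q(za),f(z)p(a\mid z)\}$. Thus the output is $za$ with probability
\[
Q(z)\bigl[w(z)p(a\mid z)-q(a\mid z)\bigr]_+=p(za\mid x)\,[\mu(z)-\ell(za)]_+ .
\]
Strings with $p(za\mid x)=0$ are never output. If $p(za\mid x)>0$ and $Q(z)=0$, the right side is zero, as it should be. The output and its tag therefore have joint density
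\begin{equation}\label{eq:density}
p(za\mid x)\,\mathbf 1\{\ell(za)<u\le\mu(z)\}.
\end{equation}
For fixed $u\in(0,1)$, this is the probability that $za$ is the $u$-exit of a target continuation. That exit exists almost surely, because $Q$ vanishes beyond the largest horizon. So~\eqref{eq:density} sums to $1$ over $za$. The tag is uniform, and given the tag $u$ the output has the law of the $u$-exit.

\textbf{Step 3: $K$ drafts.} The $K$ pairs of outputs and tags are independent. Given all the tags, the selected index is fixed, and its output has the law of the exit at its own tag. That tag is the minimum of $K$ independent uniform variables.
\end{proof}

\subsection{Charging Principle}
\label{app:charge}

\begin{proof}[Proof of Theorem~\ref{thm:charge}]
Take a lossless $K$-draft decoder. Each $x\in\T$ is a proper prefix of its output with probability $p(x)$. So $\sum_{x\in\T}p(x)\lambda(x)$ is the expected total weight of these prefixes. Charge each of them to the call that first scores it.

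Let $z$ be the longest prefix charged to a given call, and suppose that draft $k$ of this call scores $z$. All proper prefixes of its start $y_k$ were scored earlier. Hence every prefix charged to the call lies between $y_k$ and $z$, and the charge is at most $\max_k\lambda[Z_k]$. Given the history before the drafts are drawn, this maximum has mean at most $R$. Summing over calls bounds the expected total by $R\sum_{i\ge1}\Pr(N\ge i)=R\,\E[N]$. Now take the infimum over decoders.
\end{proof}

\section{Losslessness of Tracking Speculative Decoding}
\label{app:lossless}

Let $U_1,U_2,\dots$ be independent, each distributed as the minimum of $K$ independent uniform variables. These tags define a \emph{schedule} on any text. Put $x_1=\varnothing$ with uniform weights. Let $x_{i+1}$ be the $U_i$-exit from $x_i$ under the current weights, and update the weights by~\eqref{eq:update}. If there is no exit, the schedule has no further starts. Whether $x_i=z$ depends only on $U_1,\dots,U_{i-1}$ and on whether the text begins with $z$.

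Apply the schedule to an infinite target text $Y$ that is independent of the tags. Given $x_1,\dots,x_i$, the text continues from $x_i$ according to $p$, and $U_i$ is independent of it with its original law. The weights are a function of $x_1,\dots,x_i$. By Theorem~\ref{thm:threshold}, $x_{i+1}$ has the same conditional law as in Algorithm~\ref{alg:tsd}. So the two sequences have the same law until they leave $\T$.

The output of TSD is therefore distributed as the first prefix of $Y$ outside $\T$. All its proper prefixes are scored. Equations~\eqref{eq:mix}, \eqref{eq:h} and~\eqref{eq:update} are evaluated using only rows at scored strings. Thus TSD is lossless and on-path.

Let $\lambda(z)$ be the probability, over the tags, that $z$ is a start of the schedule on a text beginning with $z$. The same identity in law gives
\begin{equation}\label{eq:cost}
\E[N_{\rm TSD}]=\sum_{z\in\T}p(z)\lambda(z).
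\end{equation}

\section{Expected Number of Target Calls}
\label{app:calls}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^v$ with probability at most $e^{-v}$.

\begin{lemma}[First passage]\label{lem:wald}
Let $\xi_1,\xi_2,\dots$ be independent, each the maximum of $K$ independent standard exponential variables. Let $0\le\beta<H_K$, $b>0$, $S_k=\sum_{i\le k}(\xi_i-\beta)$ and $\nu=\min\{k\ge1:S_k\ge b\}$. Then $\E[\nu]\le(b+H_K)/(H_K-\beta)$.
\end{lemma}

\begin{proof}
We have $\E[\xi_1]=H_K$. Given which of the $K$ exponential variables are at least $s\ge0$, their excesses over $s$ are independent standard exponential variables. Hence $\E[\xi_1-s\mid\xi_1\ge s]\le H_K$. Apply this at step $k$, conditionally on the earlier steps, with $s=b-S_{k-1}+\beta$. Summing over $k\le n$ gives $\E[(S_\nu-b)\mathbf 1\{\nu\le n\}]\le H_K$. Since $S_n<b$ when $\nu>n$, Wald's identity yields
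\[
(H_K-\beta)\,\E[\min\{\nu,n\}]=\E[S_{\min\{\nu,n\}}]\le b+H_K.
\]
Let $n\to\infty$.
\end{proof}

\begin{lemma}[Few starts along a draft]\label{lem:window}
Let $Z_1,\dots,Z_{K'}$ be drafts from fixed prefixes on fixed lanes, coupled arbitrarily. The weights $\lambda$ in~\eqref{eq:cost} satisfy
\[
\E\max_k\lambda[Z_k]\le\frac{\ln(d/\alpha)+H_K+1+\ln K'}{H_K-\beta}.
\]
\end{lemma}

\begin{proof}
Take the tags to be independent of all the drafts. First consider one draft $Z$, from $y$ on lane $j$. Run the schedule on the whole string $Z$, including its fixed prefix $y$.

\textbf{Step 1: the first start on the draft.} Let $I-1$ be the number of starts that are proper prefixes of $y$. Then $I-1\le|y|$, and the event $\{I=i\}$ depends only on $U_1,\dots,U_{i-1}$. Put $\mathcal G=\sigma(I,U_1,\dots,U_{I-1})$. The tags $U_I,U_{I+1},\dots$ have their original joint law and are independent of $\mathcal G$ and the drafts.

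Let $M$ be the number of starts $z$ with $y\preceq z\preceq Z$. They are $x_I,\dots,x_{I+M-1}$, and $\lambda[Z]=\E[M\mid Z]$. Define $W=0$ if $M=0$, and otherwise
\[
W=\max_{x_I\preceq z\preceq Z}\ln\frac{p(z\mid x_I)}{q_j(z\mid x_I)}\ \ge0.
\]
The event $\{M=0\}$ and the start $x_I$ are determined by $\mathcal G$ and $Z$, and hence so is $W$. Given $\mathcal G$, the length of $x_I$ is a stopping time for the tokens of $Z$. From that time on, the ratio in the definition of $W$ is a nonnegative supermartingale that starts at $1$. Therefore
\begin{equation}\label{eq:ville}
\Pr(W>v)\le e^{-v}\qquad(v\ge0).
\end{equation}

\textbf{Step 2: growth of the weight.} Let $I\le i<I+M-1$. Since horizons are nondecreasing,
\[
|x_{i+1}|\le e_j(|y|)\le e_j(|x_i|).
\]
Thus $Q_j(x_{i+1}\mid x_i)=q_j(x_{i+1}\mid x_i)$, which is almost surely positive, and~\eqref{eq:growth} applies to round $i$. The weight of lane $j$ is at least $\alpha/d$ at $x_I$ and never exceeds $1$. Multiplying~\eqref{eq:growth} over $k$ rounds and taking logarithms gives, for $1\le k<M$,
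\[
\sum_{i=I}^{I+k-1}\Bigl(\ln\frac1{U_i}-\beta\Bigr)
<\ln\frac d\alpha+\ln\frac{p(x_{I+k}\mid x_I)}{q_j(x_{I+k}\mid x_I)}
\le\ln\frac d\alpha+W.
\]
So $M$ is at most the first passage time of these sums to the level $b=\ln(d/\alpha)+W$. Given $\mathcal G$ and $Z$, this level is a constant, and the variables $\ln(1/U_i)$, $i\ge I$, satisfy the hypothesis of Lemma~\ref{lem:wald}. Averaging its conclusion over $\mathcal G$ gives
\begin{equation}\label{eq:one}
\lambda[Z]\le\frac{\ln(d/\alpha)+H_K+\E[W\mid Z]}{H_K-\beta}.
\end{equation}

\textbf{Step 3: several drafts.} Let $W_k$ be the variable defined for $Z_k$. It is a function of $Z_k$ and the tags, so $\E[W_k\mid Z_k]=\E[W_k\mid Z_1,\dots,Z_{K'}]$. By~\eqref{eq:ville} and a union bound,
\[
\E\max_k\E[W_k\mid Z_k]\le\E\max_kW_k\le\int_0^\infty\min\{1,K'e^{-v}\}\,dv=1+\ln K'.
\]
Combine this with~\eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
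Losslessness was shown in Appendix~\ref{app:lossless}. Equation~\eqref{eq:cost}, Lemma~\ref{lem:window} and Theorem~\ref{thm:charge} give~\eqref{eq:main}.

Put $\Lambda=\ln d$ and $\alpha=1/(3+\Lambda)$. Then $\beta\le1/(2+\Lambda)\le H_K/(2+\Lambda)$. Also $1+\ln K\le2H_K$. For $K'=K$, the factor is thus at most
\[
\Bigl(1+\frac1{1+\Lambda}\Bigr)\Bigl(\frac{\Lambda+\ln(3+\Lambda)}{H_K}+3\Bigr)
\le\frac{\Lambda+\ln(3+\Lambda)}{H_K}+8,
\]
where we used $\Lambda+\ln(3+\Lambda)\le2(1+\Lambda)$.
\end{proof}

\section{Lower Bounds}

Two constructions use the following family. The vocabulary is $\{0,1\}$, and the target always emits $0$. Each anchor $0^t$ has a \emph{reach} $c(t)$. At $0^s$ it proposes $0$ if $s<c(t)$, and $1$ otherwise. At strings that contain a $1$, every anchor proposes $1$. A draft from $0^s$ with anchor $0^t$ scores no all-zero string longer than $\max\{s,c(t)\}$, and attains this length if its horizon allows.

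\subsection{On-Path Decoders}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\textbf{Construction.} Let $m=\lfloor\gamma/3\rfloor$ and $n\ge1$, and let $\T$ contain the strings of length at most $2mn$. For each period $b=0,\dots,n-1$, call the anchors $0^{2mb+i}$, $1\le i\le m$, its \emph{candidates}, and the strings $0^{2mb+m+s}$, $1\le s\le m$, its \emph{tests}. Give the candidates the ranks $1,\dots,m$ by a uniform permutation, independently for each period. A candidate of rank $s<m$ has reach $2mb+m+s$, and the candidate of rank $m$ has reach $2mb+3m$. Set $c(0)=m$, and give all other anchors reach $0$.

\textbf{The competitor.} Draft from $\varnothing$, and then from the candidate of rank $m$ in each period. Since $\gamma\ge3m$, each of these drafts attains its reach, and so scores all candidates of the next period. Hence $\OPT_1\le n+1$.

\textbf{One call of an on-path decoder.} Let $r_b$ be the number of unscored tests in period $b$, and let $\Phi=\sum_bH_{r_b}$, with $H_0=0$. A lossless decoder must lower $\Phi$ from $nH_m$ to $0$. The first call scores no test. Consider a later call with $\Phi>0$. Let $0^f$ be the shortest unscored all-zero string, and choose $b$ with $2mb<f\le2m(b+1)$. Put $r=r_b\ge1$.

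The all-zero anchors available to this call have length at most $f$, so the call scores no test of a later period. The rows seen so far reveal only the candidates of ranks $1,\dots,m-r$ in period $b$. Given the history, the other $r$ candidates have uniformly random relative ranks $1,\dots,r$. A draft using one of them scores at most as many new tests as its relative rank. Any other draft scores no new test except possibly $0^f$.

Enlarge the set of these $r$ candidates used by the call to one of size $k=\min\{K,r\}$, by a fixed rule. Let $r'$ be the number of the $r$ candidates that outrank all members of this set. At least $r'$ tests of the period remain unscored after the call.

List the $r$ candidates with the chosen $k$ first. The expected number of left-to-right maxima of their ranks is $H_r$. The first $k$ positions contribute $H_k$. The remaining maxima are those of the $r'$ higher ranks, which appear in uniformly random order. So $H_r=H_k+\E[H_{r'}]$, and the call lowers $\Phi$ by at most $H_K$ in conditional expectation.

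\textbf{Conclusion.} Summing over calls gives $\E[N]\ge nH_m/H_K$ on average over the permutations, and hence for some fixed choice of them. Divide by $n+1$ and let $n\to\infty$. Finally, $H_m\ge\ln(m+1)\ge\ln(\gamma/3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\kappa=\lfloor\log_2(\gamma/3)\rfloor$ and $m=2^\kappa$, and define $\T$ as above. The target emits a fixed binary text $Y$, and emits $0$ at strings that are not prefixes of $Y$. For each period $b$, positions $2mb+m+1,\dots,2mb+m+\kappa$ of $Y$ hold independent uniform bits, chosen with the instance. All other positions hold $0$. For $1\le i\le m$, an anchor of length $2mb+i$ proposes the $i$th word of $\{0,1\}^\kappa$ at these positions, and $0$ elsewhere. All other anchors propose zeros. The drafter does not depend on $Y$. Drafting from $\varnothing$ and then from the correct anchor of each period gives $\OPT_1\le n+1$.

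Call a random bit \emph{exposed} once the prefix of $Y$ preceding it has been scored. The exposed bits form an initial segment and determine all rows seen so far. Given the history, the remaining bits are independent and uniform. To expose more than $k$ new bits, one of the $K$ submitted strings must match the next $k$ of them. A call therefore exposes on average at most
\[
\sum_{k\ge0}\min\{1,K2^{-k}\}=1+a+K2^{-a}\le2+\log_2K
\]
bits, where $a=\lfloor\log_2K\rfloor$ and we used $2^v\le1+v$ for $v\in[0,1]$. All $n\kappa$ bits must be exposed. So some instance has $\E[N]\ge n\kappa/(2+\log_2K)$. Divide by $n+1$ and let $n\to\infty$.
\end{proof}

\subsection{Conventional Decoders}
\label{app:conventional}

\begin{proof}[Proof of Theorem~\ref{thm:conventional}]
Let $m=\lfloor\gamma/2\rfloor$, and let $\T$ contain the strings of length at most $\gamma+1$.

(a) Take $\V=\{0,1,2\}$, with every target row equal to $(1/2,1/2,0)$. Put $\eta=1/(10\sqrt m)$. The anchor $\varnothing$ uses the row $(1/2+\eta,1/2-\eta,0)$ for its first $m$ tokens, and then proposes $2$. Anchors of lengths $1,\dots,m$ use the target rows. Longer anchors always propose $2$.

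If the first round accepts $\tau<m$ tokens, the second round finishes the output. If $\tau=m$, each later round emits one token, so $\gamma+1-m\ge\gamma/2$ more calls follow.

Tokenwise verification has $\Pr(\tau=m)=(1-\eta)^m\le e^{-\sqrt m/10}$. It makes at most $2+\gamma e^{-\sqrt m/10}$ calls in expectation.

For HSD, let $\ell_t$ be the draft-to-target ratio of the first $t$ tokens of a target text. For $t\le m$ this is a martingale with mean $1$, and $\E[\ell_m^2]=(1+4\eta^2)^m\le e^{1/25}$. Equation~\eqref{eq:tail} and Doob's $L^2$ inequality give
\[
\Pr(\tau=m)=\E\min_{t\le m}\ell_t\ge1-\E\max_{t\le m}|\ell_t-1|\ge1-2\sqrt{e^{1/25}-1}>\tfrac12.
\]
Thus $\E[N_{\rm HSD}]\ge\gamma/4$.

(b) Use the all-zero family with $c(0)=m$ and $c(J)=\infty$, where $J$ is uniform on $\{1,\dots,m\}$. All other reaches are $0$. Drafting from $\varnothing$ and then from $0^J$ gives $\OPT_K\le\OPT_1\le2$.

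Until a conventional decoder uses the anchor $0^J$, its observations do not depend on $J$. It therefore uses this anchor in its first $i$ calls with probability at most $i/m$. If it has not done so and $i<m$, it has scored no all-zero string longer than $m+i\le\gamma$, and it cannot have finished. Averaged over $J$,
\[
\E[N]\ge\sum_{i=0}^{m-1}\Bigl(1-\frac im\Bigr)=\frac{m+1}2\ge\frac\gamma4.\qedhere
\]
\end{proof}

\section{Analysis of Guarded Tracking}
\label{app:guard}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
\textbf{Step 1: the schedule.} Take independent \emph{seeds}: a coin $C_r$ and a uniform tag $U_r$ for each call, and a uniform tag $\tilde U_i$ for each shadow round. They define a schedule on any text by the rules of Section~\ref{sec:guard}. A tracking call ends at its $U_r$-exit. A shadow call ends at the next shadow start. A return call ends at its $U_r$-exit or at the next shadow start, whichever comes first.

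The history up to the start $x$ of call $r$ uses only the text up to $x$, the seeds of earlier calls, and the tags $\tilde U_i$ with $s_i\prec x$. Suppose that the text is generated token by token, independently of the seeds. Then, given this history, the unused seeds and the continuation of the text keep their original laws and are independent. We use this fact both for target texts and for drafts.

For a target text, Theorem~\ref{thm:threshold} shows that each step of the schedule has the same conditional law as the corresponding step of the guarded decoder. As in Appendix~\ref{app:lossless}, the decoder is lossless and on-path, and we may count its calls in the schedule. By the same theorem, the number of shadow starts in $\T$ has the law of $N_{\rm HSD}$.

Let $B$ be the number of tracking calls that start in $\T$. Each coin is independent of whether its call starts in $\T$, so
\begin{equation}\label{eq:B}
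\E[B]=\varepsilon\,\E[N].
\end{equation}

\textbf{Step 2: comparison with the optimum.} Let $\lambda(z)$ be the probability, over the seeds, that a tracking call starts at $z$ on a text beginning with $z$. Then $\E[B]=\sum_{z\in\T}p(z)\lambda(z)$.

Run the schedule on an independent draft $Z$ from $y$ on lane $j$. Let $M$ count the tracking calls that start between $y$ and the end of $Z$, so that $\E[M]=\E\,\lambda[Z]$. If the $r$th of these calls exists, has tag $U$, and runs from $z$ to some $z'\preceq Z$, put $X_r=U\,p(z'\mid z)/q_j(z'\mid z)$. Otherwise put $X_r=0$.

Given the history and $U$, the possible exits $z'$ form a prefix-free set, so their probabilities $p(z'\mid z)$ sum to at most $1$. Hence $\E[X_r\mid X_1,\dots,X_{r-1}]\le\E[U]=1/2$, and $\E[X_1\cdots X_t]\le2^{-t}$.

If $M>t$, the first $t$ of these calls end on $Z$. Inequality~\eqref{eq:growth} applies to each of them, as in Lemma~\ref{lem:window}, and other calls leave $\pi$ unchanged. With $\alpha=1/4$ this gives $X_1\cdots X_t\ge(3/4)^t/(4d)$. By Markov's inequality, $\Pr(M>t)\le4d(2/3)^t$. Therefore
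\[
\E[M]\le\sum_{t\ge0}\min\{1,4d(2/3)^t\}\le\log_{3/2}(4d)+4.
\]
Theorem~\ref{thm:charge} and~\eqref{eq:B} give the second bound.

\textbf{Step 3: return calls in one shadow round.} Return to a target text. Let $R_i$ count the return calls that start strictly between $s_i$ and $s_{i+1}$. We claim that
\begin{equation}\label{eq:return}
\Pr(R_i>t\mid s_i=s)\le2^{-t}\qquad(t=0,1,\dots).
\end{equation}
Condition also on $\tilde U_1,\dots,\tilde U_{i-1}$. Shadow starts do not depend on the seeds of the calls. So those seeds, $\tilde U_i$, and the target continuation of $s$ are still independent, with their original laws. Put $j=j(s)$.

Modify the schedule by replacing $\tilde U_i$ with $0$, so that shadow round $i$ never ends. The starts and types of all calls that begin before the true $s_{i+1}$ are unchanged. Let $\mathcal S$ be the set of strings $z\succ s$ at which the modified schedule begins its $(t+1)$st return call beyond $s$. This set is prefix-free and does not depend on $\tilde U_i$.

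We have $R_i>t$ exactly when the text passes through some $z\in\mathcal S$ with $\tilde U_i\le\mu(z)$, where $\mu$ is computed from $s$ for the single lane $j$. Since $p(z\mid s)\mu(z)\le Q_j(z\mid s)$, the probability of this event is at most $\E\sum_{z\in\mathcal S}Q_j(z\mid s)$. This is the probability that an independent draft $Z$ from $s$ on lane $j$ passes through $\mathcal S$.

For that to happen, the first $t$ return calls beyond $s$ in the modified schedule must all end on $Z$. Suppose that one of them has tag $U$ and runs from $z$ to $z'\preceq Z$. Since horizons are nondecreasing,
\[
q_j(z'\mid z)=Q_j(z'\mid z)<U\,p(z'\mid z).
\]
Sum over the prefix-free set of possible exits. Given the history and $U$, the call ends on $Z$ with probability at most $U$. Averaging over $U$ gives $1/2$ for each call, which proves~\eqref{eq:return}.

\textbf{Step 4: comparison with HSD.} Consider a shadow round that contains a return call starting in $\T$. The first call that starts strictly inside this round comes directly after a tracking call. Indeed, the preceding call starts at or before $s_i$, and shadow and return calls never pass the next shadow start. Different shadow rounds give different tracking calls, so there are at most $B$ such rounds.

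The number of return calls in $\T$ is thus at most $kB+\sum_{i:\,s_i\in\T}[R_i-k]_+$. By~\eqref{eq:return},
\[
\E\bigl[[R_i-k]_+\mid s_i\bigr]\le\sum_{t\ge k}2^{-t}=2^{1-k}.
\]
Each shadow start has at most one shadow call. Adding the three types of call and using~\eqref{eq:B},
\[
\E[N]\le(1+2^{1-k})\,\E[N_{\rm HSD}]+(k+1)\varepsilon\,\E[N].
\]
Here $2^{1-k}\le\delta/3$ and $(k+1)\varepsilon=\delta/3$. Also $N$ is bounded, because $\T$ is finite and each call commits at least one token. For $\delta\le1$ we conclude that
\[
\E[N]\le\frac{1+\delta/3}{1-\delta/3}\,\E[N_{\rm HSD}]\le(1+\delta)\,\E[N_{\rm HSD}].\qedhere
\]
\end{proof}

\end{document}
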